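# Freezing of the Ordered One-dimensional Kohonen Algorithm on a Finite Sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the ordered one-dimensional Kohonen algorithm with $n$ units, trained on a fixed sample of size $N$ from a smooth positive density $f$ on $[0,1]$. Here $n^{1+a}\le N\le n^{1/a}$, with $a>0$ arbitrarily small. For a smooth, compactly supported neighborhood function of radius $r\le\sqrt n$, we locate a critical radius $r_c=(n^{5/2}/N)^{1/4}$, up to arbitrarily small powers of $n$. Above it, the algorithm *a.s.* forgets its initial state, up to an error that vanishes as $n\to\infty$. Below it, any positive Lipschitz density of weights is approximated by an equilibrium, and sufficiently small learning rates do not leave it. As a consequence, when such rates are used and the radius shrinks slowly, in stages, down to zero neighbors, the final weights have density proportional to $f^{1/3}$ if $N\ge n^{5/2+a}$, but to $f^{2/3}$ if $N\le n^{5/2-a}$.

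## 1 Introduction.

Benaïm, Fort and Pagès [1] used cooperative dynamics to prove that the ordered Kohonen algorithm [9] has a unique limit when the stimuli have a log-concave density and the neighborhood is fixed. In applications the algorithm is run differently. The stimuli are drawn repeatedly from a finite data set, and the neighborhood starts wide and is then reduced, often to the winner alone. This last phase is meant to turn the map into a good quantizer (see [3]).

The present paper determines what this procedure produces when there are many units and the learning rates are small. The discreteness of the data acts on the chain of weights like solid friction. A wide neighborhood makes the chain stiff enough to slide, whereas a narrow one leaves it pinned. With fewer than about $n^{5/2}$ data points, the map freezes while its neighborhood is still wide, and it keeps the distribution it had then. The proof uses the cooperative structure of [1] as a comparison principle.

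We first fix the model. The data $\xi_1,\dots,\xi_N$ are i.i.d. with a positive $C^\infty$ density $f$ on $[0,1]$, and $\mu_N$ is their empirical distribution. Given the data, the stimuli $\omega^t$ are i.i.d. with law $\mu_N$.

Let $s$ be an even $C^\infty$ function with $s(0)=1$, strictly decreasing on $[0,1]$ and zero outside $]-1,1[$. The neighborhood function of radius $r\ge1$ is $\sigma_r(k)=s(k/r)$. Thus $r=1$ is the zero-neighbor algorithm, or on-line $k$-means.

The initial state belongs to $F=\{0\le x_1\le\dots\le x_n\le1\}$. Write $\tilde x_k=(x_{k-1}+x_k)/2$. A step with learning rate $\varepsilon_{t+1}\in\,]0,1[$ has two phases.

(i) Competitive phase: the winner is $k=k_{X^t}(\omega^{t+1})$, where
$$k_x(\omega)=1+\#\{2\le j\le n:\ \tilde x_j<\omega\}.$$

(ii) Cooperative phase:
$$X_i^{t+1}=X_i^t-\varepsilon_{t+1}\,\sigma_r(k-i)\,(X_i^t-\omega^{t+1}),\qquad 1\le i\le n.$$

Learning rates and radii are deterministic. We fix $a\in\,]0,1/3]$, put $\gamma=a/200$, and assume throughout that $n$ is large and
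$$n^{1+a}\le N\le n^{1/a}.$$

## 2 Previous results

- *Convergence.* Under log-concavity, the ordered algorithm converges *a.s.* to the unique equilibrium of its O.D.E. [1]. The cooperativity of this O.D.E. was pointed out by Sadeghi [14]. General cooperative stochastic algorithms are treated in [2]. These results require a regular mean function, whereas that of $\mu_N$ is discontinuous. The sensitivity of the deterministic batch version to its initial state is reported in [6].

- *Distribution of the weights.* Let $\rho_\alpha=f^\alpha/\int_0^1f^\alpha$. For stimuli with density $f$, the expansions of Ritter and Schulten [13], Ritter [12], and Dersch and Tavan [4] give the weight density $\rho_{\alpha(r)}$, where
$$\alpha(r)=\frac23-\frac1{3+18v_r},\qquad v_r=\frac{\sum_kk^2\sigma_r(k)}{\sum_k\sigma_r(k)}.\tag{1}$$
In particular $\alpha(1)=1/3$, the exponent of optimal quantization, and $\alpha(r)=2/3-O(r^{-2})$.

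- *Finite samples.* The closest result is due to Wong [15]. It concerns zero neighbors, and gives the exponent $1/3$ for locally optimal sample clusters when $n=o((N/\log N)^{1/3})$.

- *Pinning.* Our critical scale is the one suggested by the heuristic theory of collective pinning of Larkin [10] and Fukuyama and Lee [7]. The comparison principle of that theory is Middleton's no-passing rule [11]. Stationary supersolutions are used to prove pinning in [5], and a solvable chain is studied in [8]. We borrow these ideas, but use none of these results.

## 3 The critical radius and the final distribution of the weights.

The argument has three parts:

– we construct barriers for the mean function of the sample,

– we show that the stochastic algorithm respects them,

– we follow them as the radius decreases.

The mean function is $-h$, where
$$h_i(x)=\int\sigma_r(k_x(\omega)-i)\,(x_i-\omega)\,\mu_N(d\omega).$$
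An *equilibrium* is a zero of $h$ in $F$. The distance from a state to a probability density $\rho$ is measured by
$$\Delta^\pm_\rho(x)=\max_i\ \pm\Big(\int_0^{x_i}\rho-\frac in\Big),\qquad \Delta_\rho=\max(\Delta^+_\rho,\Delta^-_\rho).$$

Inequalities between vectors are coordinatewise. Let $\kappa=n^{-C_0}$, where $C_0$ is a large constant depending on $a$. A vector $y\in\mathbb R^n$ is an *upper barrier* if
$$x\in F,\quad x\le y+\kappa,\quad x_i\ge y_i-\kappa\quad\Longrightarrow\quad h_i(x)\ge\kappa .$$
Lower barriers are defined symmetrically.

Put $e=n^{-3\gamma}$. We say that $\rho$ is *held* if for each $D\ge0$ there is an upper barrier $y$ such that, for $x\in F$,
$$\Delta_\rho^+(x)\le D\ \Longrightarrow\ x\le y,\qquad x\le y+\kappa\ \Longrightarrow\ \Delta^+_\rho(x)\le D+e,\tag{2}$$
and there is a lower barrier with the symmetric property.

We say that $\rho$ is *attracting* if, in addition, the upper barrier for $D=0$ ends a chain of upper barriers $y^0,\dots,y^J$ with
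$$y^0\ge1,\qquad \|y^{j+1}-y^j\|_\infty\le\kappa/2,\qquad J\le n^{C_1},$$
and symmetrically from below. The constant $C_1$ depends only on $a$.

The strength of the pinning is measured by
$$\Theta=\Big(\frac{n^{5/2}}{Nr^4}\Big)^{2/3}=\Big(\frac{r_c}r\Big)^{8/3}.$$

**Proposition 1** *Let $1\le r\le\sqrt n$.*

*(i) If $\Theta\le n^{-a/20}$, then $\rho_{\alpha(r)}$ is attracting with probability at least $1-n^{-3}$.*

*(ii) For every $R$ there is $c>0$ with the following property. If $\Theta>n^{-a/20}$, and $\rho$ is a density with $1/R\le\rho\le R$ and $\mathrm{Lip}(\rho/f^{2/3})+r^{-2}\le c\,\Theta$, then $\rho$ is held with probability at least $1-n^{-3}$.*

Write the algorithm as $X^{t+1}=X^t+\varepsilon_{t+1}[-h(X^t)+\Delta M^{t+1}]$, where the $\Delta M^t$ are martingale increments. Call a time interval *quiet* if on it the radius is constant, $\varepsilon_t\le\kappa/4$, and all partial sums of $\varepsilon_t\Delta M^t$ have sup norm at most $\kappa/4$.

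**Proposition 2** *Consider a quiet interval.*

*(i) If $\rho$ is held, $\Delta_\rho(X^t)$ never exceeds its initial value by more than $e$.*

*(ii) If $\rho$ is attracting, $\Delta_\rho(X^t)\le e$ once the learning rates used in the interval add up to $n^{C_1}$.*

These propositions give the two main results. In both, $C_2$ is a sufficiently large constant depending only on $a$.

**Theorem 3 (critical radius)** *Keep a radius $r\in[1,\sqrt n]$ at all times. Each of the following statements holds with probability at least $1-1/n$ over the data.*

*(i) Suppose $Nr^4\ge n^{5/2+a}$. Then every equilibrium satisfies $\Delta_{\rho_{\alpha(r)}}(x)\le n^{-\gamma}$. If $\sum\varepsilon_t=\infty$ and $\sum\varepsilon_t^2<\infty$, then for every $X^0\in F$,*
$$\limsup_t\Delta_{\rho_{\alpha(r)}}(X^t)\le n^{-\gamma}\quad a.s.$$

*(ii) Suppose $Nr^4\le n^{5/2-a}$, and let $\rho$ be any positive Lipschitz density on $[0,1]$, fixed in advance. Then some equilibrium satisfies $\Delta_\rho(x)\le n^{-\gamma}$. If $\sum\varepsilon_t^2\le n^{-C_2}$, then for every $X^0\in F$, with probability at least $1-1/n$ over the stimuli,*
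$$\sup_t\Delta_\rho(X^t)\le\Delta_\rho(X^0)+n^{-\gamma}.$$

**Theorem 4 (shrinking neighborhood)** *Let $X^0\in F$, $\sum\varepsilon_t=\infty$ and $\sum\varepsilon_t^2\le n^{-C_2}$. Let the radius be non increasing in time, take at most $n^\gamma$ values, and eventually equal $1$. Assume that the learning rates used with some radius in $[n^{2/5},n^{1/2}]$ add up to at least $n^{C_2}$. Then, with probability at least $1-2/n$,*
$$\limsup_t\Delta_{\rho_{1/3}}(X^t)\le n^{-\gamma}\qquad\text{if }N\ge n^{5/2+a},$$
$$\limsup_t\Delta_{\rho_{2/3}}(X^t)\le n^{-\gamma}\qquad\text{if }N\le n^{5/2-a}.$$

In the second case the result is not an asymptotically optimal quantizer unless $f$ is constant, although the zero-neighbor phase lasts forever. Indeed, an interval $I$ containing $k$ weights contributes at least $|I|^3\min_If/(12(k+1)^2)$ to the distortion $\int\min_i(\omega-x_i)^2f(\omega)d\omega$. So $\Delta_\rho(x)\to0$ forces a distortion of at least $(1+o(1))(12n^2)^{-1}\int f\rho^{-2}$. By Hölder's inequality, only $\rho=\rho_{1/3}$ attains the optimal value.

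## 4 Proofs

We treat upper barriers. For lower barriers, all signs are reversed.

### 4.1 Consequences of Proposition 1

*Monotonicity.* A step multiplies $x_i-\omega$ by $1-\varepsilon\sigma_r(k-i)$. If $k\le i$, then $\omega\le x_{i+1}$, and the factor of unit $i$ is at most that of unit $i+1$. Their order is therefore preserved. The case $k>i$ is symmetric, so $F$ is absorbing.

Each step is also a monotone map on $F$. Let $x\le x'$, so that $k_x\ge k_{x'}$.

- If $\omega>x_i'$, then $k_x(\omega)\ge k_{x'}(\omega)\ge i$, so $x_i'$ is pulled upward with the larger coefficient.
- The case $\omega<x_i$ is symmetric.
- If $x_i\le\omega\le x'_i$, the two weights remain on their respective sides of $\omega$.

By averaging, $x\mapsto x-\kappa h(x)$ is a monotone map of $F$ into itself.

*Proof of Proposition 2.* Let $Z^t$ be $X^t$ minus the sum of the terms $\varepsilon\Delta M$ since the start of the interval. For an upper barrier $y$, put $V^t=\max_i(Z_i^t-y_i)^+$, and suppose $V^t\le\kappa/2$.

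A coordinate with $Z_i^t\ge y_i-\kappa/2$ decreases by at least $\kappa\varepsilon_{t+1}$. The other coordinates stay below $y_i$, because $|h_i|\le1$. Hence
$$V^{t+1}\le(V^t-\kappa\varepsilon_{t+1})^+.$$
Thus $Z^t\le y$ persists, which gives (i) by (2). Moreover, $Z^t$ passes from one barrier of a chain to the next while the rates add up to at most $1$. This gives (ii). ∎

If $\sum\varepsilon_t^2<\infty$, the series $\sum\varepsilon_t\Delta M^t$ converges *a.s.*, so some final interval is quiet. If $\sum\varepsilon_t^2\le n^{-C_2}$, Doob's inequality bounds all its partial sums by $\kappa/8$, except with probability $64n\kappa^{-2}n^{-C_2}\le1/n$. On that event every interval of constant radius is quiet.

*Proof of Theorem 3.* Part (i) follows from Propositions 1(i) and 2(ii). An equilibrium is covered as a constant trajectory with $\Delta M=0$.

In part (ii) we have $\Theta\to\infty$, so Propositions 1(ii) and 2(i) apply. The states between the lower and upper barriers for $D=0$ form a complete lattice, which contains the quantile vector of $\rho$. The monotone map $x-\kappa h(x)$ preserves this lattice. Tarski's fixed point theorem gives the required equilibrium. ∎

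*Proof of Theorem 4.* If $N\ge n^{5/2+a}$, apply Theorem 3(i) to the last phase.

Otherwise $r_c\ge n^{a/4}$. Consider a radius $r\le\sqrt n$ of the schedule.

- If $\Theta\le n^{-a/20}$, then $r\ge r_c$. The density $\rho_{\alpha(r)}$ is attracting, and it differs from $\rho_{2/3}$ by $O(n^{-a/2})\le e$.
- If $\Theta>n^{-a/20}$, then $r^2\Theta=r_c^2\Theta^{1/4}\to\infty$. So $\rho_{2/3}$ is held, by Proposition 1(ii).

These conclusions hold for all such radii simultaneously with probability at least $1-1/n$. Since $r_c\le n^{3/8}$, the long phase with $r\ge n^{2/5}$ falls under the first case, and it ends with $\Delta_{\rho_{2/3}}\le2e$. Each later phase adds at most $3e$. The total is $O(n^{-2\gamma})$. ∎

It remains to prove Proposition 1. Sections 4.2 to 4.5 reduce the construction of barriers to the control of a random recursion in the plane. Sections 4.6 and 4.7 solve the two resulting control problems.

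### 4.2 Rescaling and splitting the sample

We measure both positions and indices in units of one neighborhood. Put
$$K=\frac nr,\qquad\eta=\frac1r,\qquad\lambda=\sqrt{K/N}.$$
Thus $K$ is the length of the chain, $\eta$ the spacing of the indices, and $\lambda^{-2}$ the order of the number of data points in a neighborhood. We also need three error scales:
$$\Lambda=\lambda+\frac1K,\qquad\delta=\eta\lambda^{7/8}+\frac1K,\qquad\beta=\eta\lambda^{11/8}+\frac{\Lambda^{1/4}}K .$$
Then $\Theta=K\eta\lambda^{4/3}$, $\Lambda\le2n^{-a/2}$, $\lambda^2\le\eta$ and $1/K\le\eta$. Using $\lambda\sqrt{\eta/K}\le\eta\lambda^{3/2}+\lambda^{1/2}/K$, we get
$$\delta\Lambda+\delta^2+\lambda\sqrt{\eta\delta}+\eta\lambda^2=O(\beta).\tag{3}$$

*Conventions.* All estimates are uniform in $r$ and $N$. We write $A\prec B$, or $A=O_\prec(B)$, if $|A|\le C_\iota n^\iota B$ for every $\iota>0$. A smooth function is $\mathcal O(B)$ if it and each of its derivatives are $\prec B$. An event is *very likely* if its complement has probability $O(n^{-D})$ for every $D$. Each final conclusion uses only finitely many values of $\iota$ and finitely many derivatives.

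*Poisson model.* Extend $f$ smoothly to $\mathbb R$, keeping it positive and making it constant outside a compact set. Put $\varphi(z)=f(z/K)$. Let $\nu$ give mass $\lambda^2$ to each point of a Poisson process of intensity $\lambda^{-2}\varphi$. Conditioning on $N$ points in $[0,K]$ produces the rescaled sample, and this event has probability at least $c/\sqrt N$. It is therefore enough to construct the barriers in the Poisson model, with failure probability $O(n^{-D})$ for a prescribed large $D$.

*Configurations.* A configuration is a smooth function $Y:\mathbb R\to\mathbb R$ with $1/C\le Y'\le C$ and bounded higher derivatives. Its weights are the values $Y(\theta)$, $\theta\in\eta\mathbb Z$. For any function $v$, put $\tilde v(\theta)=\frac12[v(\theta-\eta/2)+v(\theta+\eta/2)]$. The winner $k_Y(z)$ equals $\theta\in\eta\mathbb Z$ on the cell $]\tilde Y(\theta-\eta/2),\tilde Y(\theta+\eta/2)]$. The force on unit $\theta$ is
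$$G(\theta;Y,\nu)=\int s(k_Y(z)-\theta)\,(z-Y(\theta))\,\nu(dz).$$
This formula also defines a smooth function of real $\theta$.

Call the radius *narrow* if $\eta\ge\lambda^{1/8}$, and *wide* otherwise. Let $\alpha'=\alpha(r)$ in the narrow case and $\alpha'=2/3$ in the wide case. Put $\tau(z)=\int_0^z\varphi^{\alpha'}$ and $Z=\tau^{-1}$. On the region $|\tau|\le n^2$, which is all we need, we split
$$\nu=\bar\varphi\,dz+\sum_{m\in\mathbb Z}W_m$$
into a coarse density and independent centered pieces.

In the narrow case, $\bar\varphi=\varphi$, and $W_m$ is the restriction of $\nu-\varphi\,dz$ to $\{m\le\tau<m+1\}$.

In the wide case, let $\varpi=\eta\lambda^{-1/8}<1$. Take a smooth partition of unity $\vartheta_j(z)=\vartheta(\tau(z)/\varpi-j)$, with $\vartheta\ge0$ compactly supported. Independently for each point $z$, give it the label $j$ with probability $\vartheta_j(z)$. Let $N_j$ be the number of points with label $j$, and put
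$$\bar\varphi=\varphi\sum_j\frac{N_j}{\mathbb EN_j}\,\vartheta_j .$$
For labels not meeting our region, replace the ratio by $1$. Let $W_m$ be the contribution to $\nu-\bar\varphi\,dz$ of the labels with $j\varpi\in[m,m+1[$.

Since $\mathbb EN_j\asymp\varpi/\lambda^2\ge\lambda^{-1/8}$, Bernstein's inequality makes it very likely that all the ratios lie in $[1/2,2]$, and that $\int_I(\bar\varphi-\varphi)\prec\lambda$ for all intervals $I$ of length at most $1$. Then
$$\bar\varphi^{(j)}=O(\varpi^{-j}),\qquad\int T\,(\bar\varphi-\varphi)\prec\lambda\|T\|_{C^1}\tag{4}$$
for test functions $T$ with support of bounded diameter. From now on we condition on such counts. The points are then independent, and those with label $j$ have density proportional to $\varphi\vartheta_j$.

In both cases the $W_m$ are independent and centered, and Rosenthal's inequality gives, for $p\ge2$,
$$\Big\|\int T\,dW_m\Big\|_p\le C_p\big(\lambda\|T\|_{L^2}+\lambda^2\|T\|_\infty\big).\tag{5}$$
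If $T$ is bounded and, in the wide case, oscillates by $O(\varpi)$ on the support of each label, the bound improves to
$$\Big\|\int T\,dW_m\Big\|_p\le C_p\,\eta\lambda^{7/8}.\tag{6}$$
In the wide case, this follows by subtracting a constant on each label. In the narrow case, it follows from $\lambda\le\eta\lambda^{7/8}$. It is also very likely that $\nu$ has bounded mass on each unit interval of our region.

**Lemma 5** *It is very likely that, simultaneously for all $m$, all configurations $Y,Y_1$ with $Y-Y_1\prec\delta$, and all $T=\mathcal O(1)$,*
$$\int T(k_Y(z),z)\,dW_m\prec\delta,\qquad\int\big[T(k_Y(z),z)-T(k_{Y_1}(z),z)\big]\,dW_m\prec\beta .$$
*The hypotheses are needed only near the support of $W_m$.*

*Proof.* First fix $T,Y,Y_1$. The first integrand is of the type in (6). The second has sup norm $\prec\eta$ and $L^2$ norm $\prec\sqrt{\eta\delta}$. By (3) and Bernstein's inequality, the claimed bounds hold with an extra factor $n^\iota$, except with probability $2e^{-cn^\iota}$.

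After translation, only the restrictions of the three functions to bounded sets matter. Bounded subsets of $C^j$ in at most two variables have $n^{-D}$-nets, in sup norm, of cardinality $\exp O(n^{2D/j})$ ([16], Theorem 2.7.1). Choose $D$ large, then $j>2D/\iota$, and take a union bound.

Replacing a configuration by its net point changes the winner only within $n^{-D}$ of the cell boundaries of that net point. By the same union bound, each such exceptional set contains at most $n^\iota$ points. Each point changes the integral by $O(\eta\lambda^2)$, which is admissible. ∎

### 4.3 Approximate equilibria of the coarse density

For $j\ge0$, let $w_j=s(j\eta)-s((j+1)\eta)$ and $b_j=(j+\frac12)\eta$. Define
$$\mathcal Av(\theta)=\sum_jw_jb_j\,[\tilde v(\theta+b_j)+\tilde v(\theta-b_j)-2v(\theta)],$$
$$S=2\sum_jw_jb_j=\eta\sum_{k\in\eta\mathbb Z}s(k),\qquad A=\sum_jw_jb_j\Big(b_j^2+\frac{\eta^2}4\Big),\qquad B=\sum_jw_jb_j^3 .$$
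These three constants are bounded above and below. Summation by parts gives $A=S\eta^2(1+6v_r)/4$ and $B=A-S\eta^2/8$. Hence $\alpha(r)=2B/(3A)$.

Fix a compact interval $\mathcal I\subset\,]0,\infty[$ that contains, with a fixed margin, all values of $\rho/f^{\alpha'}$ for the densities of Proposition 1.

**Lemma 6** *There is a function $q(\tau,P)=P+\mathcal O(\Lambda)$ on $\mathbb R\times\mathcal I$ with the following property. Let $\Psi$ be any primitive of $q(\cdot,P)$, and let $\hat Y=Z\circ\Psi^{-1}$. Put $Y=\hat Y$ in the narrow case and $Y=\hat Y-\eta^2\hat Y''/8$ in the wide case. If $\theta\in\eta\mathbb Z$ and $v=\mathcal O(\delta)$ on bounded neighborhoods of $\theta$, then*
$$G(\theta;Y+v,\bar\varphi)=\varphi(Y(\theta))\,Y'(\theta)\,\mathcal Av(\theta)+O_\prec(\beta).\tag{7}$$

*Proof.* Decomposing $s$ into steps gives
$$G(\theta;Y,\varphi)=\sum_jw_j\int_{\tilde Y(\theta-b_j)}^{\tilde Y(\theta+b_j)}(z-Y(\theta))\varphi(z)\,dz .\tag{8}$$
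If $Y''=\mathcal O(\Lambda)$, Taylor's formula shows that adding $v$ changes (8) by $\varphi Y'\mathcal Av+O_\prec(\delta\Lambda+\delta^2)$.

*Narrow case.* Take $q=P$. Then
$$\tilde Y(\theta\pm b)-Y(\theta)=\pm bY'+\tfrac12(b^2+\eta^2/4)Y''+O(K^{-2}).$$
So (8) equals $A\varphi Y'Y''+\frac23B\varphi'Y'^3+O(K^{-2})$. Since $Y''=-\alpha(r)(\varphi'/\varphi)Y'^2$, the two main terms cancel. This proves (7).

*Wide case: removing the lattice.* Let $s_\eta$ be the convolution of $s$ with the uniform law on $[-\eta/2,\eta/2]$. Substitute $z=\tilde Y(\theta')$ in $G$ and integrate over each cell. By (4), the result is a Riemann sum of mesh $\eta$ of a compactly supported function whose $j$-th derivative is $O(\varpi^{-j})$. By Poisson summation, it differs from the corresponding integral by $O((\eta/\varpi)^j)=O(\lambda^{j/8})$, for every $j$. Therefore, for every configuration $Y$ and every $D$,
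$$G(\theta;Y,\bar\varphi)=\int s_\eta(\tilde Y^{-1}(z)-\theta)\,(z-Y(\theta))\,\bar\varphi(z)\,dz+O(n^{-D}).\tag{9}$$
The same holds with $\varphi$ in place of $\bar\varphi$. By (4), adding $v$ changes the contribution of $\bar\varphi-\varphi$ by $O_\prec(\delta\lambda)$. It remains to prove (7) for $v=0$.

*Wide case: a conservation law.* Put $g=(\varphi\circ Z)Z'$ and $\bar g=(\bar\varphi\circ Z)Z'$. The choice $\alpha'=2/3$ gives $g^2Z'=1$. For a slope function $q=\Psi'$, define
$$\mathcal K(\tau_1,\tau_2)=s_\eta(\Psi(\tau_2)-\Psi(\tau_1))\,(Z(\tau_2)-Z(\tau_1)),$$
$$\mathcal G(\tau)=\int\mathcal K(\tau,\tau_2)\bar g(\tau_2)\,d\tau_2,\qquad\mathcal J(\tau)=\iint_{\tau_1<\tau<\tau_2}\mathcal K(\tau_1,\tau_2)\,\bar g(\tau_1)\bar g(\tau_2)\,d\tau_1d\tau_2 .$$
Since $\mathcal K$ is antisymmetric, $\mathcal J'=\bar g\,\mathcal G$.

Let $H$ be smooth, equal to $0$ on $]-\infty,-1]$ and to $1$ on $[1,\infty[$. Define the smoothed flux
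$$\Phi[q]=H'*\mathcal J+(\mathbf 1_{\mathbb R_+}-H)*(g\,\mathcal G).$$
It satisfies
$$\Phi[q]'=g\,\mathcal G+H'*\big((\bar g-g)\mathcal G\big).\tag{10}$$

In $\Phi$ and its derivatives, $\bar g$ is only integrated against smooth test functions. By (4), replacing $\bar g$ by $g$ costs $\mathcal O(\lambda)$ times the size of these functions. Freezing $g$ and $Z'$ similarly costs $\mathcal O(1/K)$. Because $g^2Z'=1$, these two operations turn $\Phi[q]$ into
$$\iint_{\tau_1<\tau<\tau_2}s_\eta\Big(\int_{\tau_1}^{\tau_2}q\Big)(\tau_2-\tau_1)\,d\tau_1d\tau_2 .$$
Hence $\Phi[P]=J_P+\mathcal O(\Lambda)$, where $J_P$ does not depend on $\tau$. Apply the same operations to the differential of $\Phi$. For $q=P+\mathcal O(\Lambda)$ and $q_1=\mathcal O(\epsilon)$ with $\epsilon\le\Lambda$, we obtain
$$\Phi[q+q_1]-\Phi[q]=-k_P*q_1+\mathcal O(\epsilon\Lambda),\qquad k_P(x)=\int_0^\infty|s_\eta'(Pl)|\,l\,(l-|x|)^+\,dl .$$

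The Fourier transform of this kernel is
$$\hat k_P(\xi)=2\xi^{-2}\int_0^\infty|s'_\eta(Pl)|\,l\,(1-\cos l\xi)\,dl .$$
So $(1+\xi^2)\hat k_P$ is bounded above and below, and has bounded derivatives in $(\xi,P)$. The inverse of $k_P*$ is therefore $(1-\partial_\tau^2)^2$ followed by convolution with a kernel that is integrable, together with its $P$-derivatives. This inverse preserves $\mathcal O(\epsilon)$.

Put $E[q]=S\eta^2(q^{-3}-P^{-3})/24$. Starting from $q=P$, repeat the correction
$$q\ \leftarrow\ q+(k_P*)^{-1}\big(\Phi[q]+E[q]-J_P\big).$$
Each repetition multiplies the bound on the residual by $\Lambda+\eta^2=O(n^{-a/8})$. After a bounded number of repetitions, $q=P+\mathcal O(\Lambda)$ and the residual is $\mathcal O(n^{-D})$, with $D$ as large as we wish.

Now $E[q]'=\mathcal O(\eta^2\Lambda)$. By (10) and (4), $\|\mathcal G\|_{C^1}\prec\eta^2\Lambda+\lambda\|\mathcal G\|_{C^1}$, so $\|\mathcal G\|_{C^1}\prec\eta^2\Lambda$. Using (10) again,
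$$\mathcal G=\frac{S\eta^2q'}{8gq^4}+O_\prec(\eta^2\Lambda^2).$$
Finally, $\tilde Y=\hat Y+\mathcal O(\eta^4\Lambda)$ and $\hat Y''=-Z'q'/q^3+O(1/K)$. So (9) gives
$$G(\theta;Y,\bar\varphi)=\mathcal G-\frac{S\eta^2gZ'q'}{8q^4}+O_\prec\Big(\eta^2\Lambda^2+\frac{\eta^2}K+\eta^4\Lambda\Big).$$
The main terms cancel because $gZ'=1/g$. The remainder is $O_\prec(\beta)$ because $\eta<\lambda^{1/8}$. ∎

**Lemma 7** *Let $T=\mathcal O(1)$ be supported within bounded distance of $\theta_0$, with $\sum T(\theta)=\sum\theta T(\theta)=0$ over $\eta\mathbb Z$. Then $\mathcal Av=T$ holds on $\eta\mathbb Z$ for some smooth $v=\mathcal O((1+|\theta-\theta_0|)^{-2})$.*

*Proof.* Let $\Gamma=\tilde\Gamma_0$, where $\Gamma_0(x)=x[s(x-\eta/2)-s(x+\eta/2)]$. This is an even, non negative, compactly supported function of size $\mathcal O(\eta)$. On the lattice,
$$\mathcal Av(\theta)=\sum_{k\in\eta\mathbb Z}\Gamma(\theta-k)v(k)-Sv(\theta),\qquad\sum_k\Gamma(k)=S.$$
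For $|\xi|\le\pi/\eta$, the symbol of $-\mathcal A$ satisfies
$$\sum_k\Gamma(k)(1-\cos k\xi)\ge c\min(1,\xi^2).$$
Indeed, for small $\eta$ we have $\Gamma\ge c\eta$ on a fixed interval, and for $\eta$ bounded below we have $\Gamma(\eta)\ge c$.

Translate $\theta_0$ near $0$. The transform $\eta\sum T(\theta)e^{-i\theta\xi}$ vanishes to second order at $0$, and it decays rapidly on $|\xi|\le\pi/\eta$, together with its derivatives. Its quotient by the symbol is thus periodic, with derivatives of $L^1$ norm $\prec1$. Fourier inversion gives $v$ on the lattice, with the stated decay. The formula $Sv(\theta)=\sum_k\Gamma(\theta-k)v(k)-T(\theta)$ supplies the smooth extension. ∎

### 4.4 A controlled recursion in the plane

We now glue together the configurations of Lemma 6. Their phase and slope are changed at each integer $m$, so as to balance the force exerted by $W_m$.

A *state* at position $m$ is a pair $U=(\psi,P)$. Let $Y$ be the configuration of Lemma 6 with slope parameter $P$ and $\Psi(m)=\psi$. Put $\varphi_m=\varphi(Z(m))$, $d=\varphi_m^{-\alpha'}/P$ and $\bar\psi=\psi+P$. Thus $Y'=d+\mathcal O(\Lambda)$ near $\psi$. Define
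$$\zeta_m(U)=\frac{SP}{A\varphi_md^2}\int\big(z-Y(k_Y(z))\big)\,W_m(dz),$$
$$\chi_m(U)=-\frac{\eta}{A\varphi_md^2}\sum_{\theta\in\eta\mathbb Z}(\theta-\bar\psi)\,G(\theta;Y,W_m),\qquad Q_m(P)=\int_m^{m+1}(q(\tau,P)-P)\,d\tau .$$
For $P\notin\mathcal I$, evaluate these three functions at the nearest point of $\mathcal I$. The function $Q_m$ and its Lipschitz constant are $\prec\Lambda$.

A *path* with controls $u_m$ is a solution of
$$\psi_{m+1}=\psi_m+P_m+Q_m(P_m)+\chi_m(U_m),\qquad P_{m+1}=P_m+\zeta_m(U_m)+u_m,\tag{11}$$
for $-m_0\le m\le\tau(K)+m_0$. Here $m_0$ is a large constant and $|\psi_{-m_0}|\le1$.

**Lemma 8** *The random functions $(\chi_m,\zeta_m)$ are independent, centered, and $\eta$-periodic in $\psi$. For deterministic states with $|U-U'|\le\eta D$,*
$$\|\zeta_m(U)\|_p\le C_p\eta\lambda,\qquad\|\zeta_m(U)-\zeta_m(U')\|_p\le C_p\eta\lambda(\sqrt D+\lambda).$$
*The same bounds hold for $\chi_m$, with $\eta\lambda^{7/8}$ in place of the prefactor $\eta\lambda$. If $(\psi'-\psi)/\eta\in[\frac14,\frac34]$ modulo $1$ and $P'-P=o(\eta)$, then*
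$$\mathrm{Var}\big(\zeta_m(U')-\zeta_m(U)\big)\ge c\,\eta^2\lambda^2 .$$

*Proof.* Changing $\psi$ by $\eta$ only renumbers the weights, which gives the periodicity.

The integrand of $\zeta_m$ is $O(\eta)$. The integrand of $\chi_m$ is a bounded smooth function of $(k_Y(z),z)$. Suppose $D\le1$. Then each of the $O(1/\eta)$ relevant cell boundaries moves by $O(\eta D)$. Both integrands therefore change by $O(\eta)$ on a set of length $O(D)$, and by $O(\eta D)$ elsewhere. The upper bounds follow from (5) and (6). For $D>1$, use the triangle inequality.

For the lower bound, let $\phi\in[\frac14,\frac34]$ be the relative phase. Up to a factor bounded below and an error $o(\eta)$, the difference of the two integrands takes the values $-\phi\eta$ and $(1-\phi)\eta$. Each value is taken on at least a fifth of each cell. In the narrow case, the Poisson variance formula gives the claim. In the wide case, a label covers many cells, so each of the $\asymp\lambda^{-2}$ independent points contributes a variance of at least $c\lambda^4\eta^2$. ∎

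The next lemma is deterministic on the event of Lemma 5. In particular, its controls may depend on the whole sample.

**Lemma 9** *Consider a path with $P_m\in\mathcal I$ and $0<u_*\le u_m\le\delta$. Let $Y_m$ be the configuration of the state $U_m$. There is a configuration $Y$, equal to $Y_m+\mathcal O(\delta)$ on bounded neighborhoods of each $\psi_m$, such that*
$$G(\theta;Y,\nu)\le-c\,u_*+O_\prec(\beta)\qquad\text{for }\theta\in\eta\mathbb Z\text{ with }Y(\theta)\in[-2,K+2].\tag{12}$$
*Moreover, for such $\theta$ and for $v=\mathcal O(\delta)$,*
$$G(\theta;Y+v,\nu)=G(\theta;Y,\nu)+\varphi(Y(\theta))Y'(\theta)\,\mathcal Av(\theta)+O_\prec(\beta).\tag{13}$$

*Proof.* Lemma 5 gives $\chi_m,\zeta_m\prec\delta$. Let $\Psi_m$ be the phase function of $U_m$. By (11), near $\tau=m$,
$$\Psi_{m+1}(\tau)-\Psi_m(\tau)=\chi_m+(\tau-m-1)(\zeta_m+u_m)+\mathcal O(\delta\Lambda).$$
Inverting, we get $Y_{m+1}-Y_m=L_m+\mathcal O(\beta)$ near $\psi_m$, where $L_m$ is the affine function
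$$L_m(\theta)=-d_m\Big[\chi_m+\frac{\theta-\bar\psi_m}{P_m}(\zeta_m+u_m)\Big].$$
With the smooth step $H$ above, put $H_m=H(\cdot-\bar\psi_m)$ and
$$Y^\circ=Y_{-m_0}+\sum_mH_m\,(Y_{m+1}-Y_m).$$
The sum telescopes, so $Y^\circ=Y_m+\mathcal O(\delta)$ near $\psi_m$.

Apply (7) around a nearby $Y_m$, and use that $\mathcal A$ annihilates affine functions. In the force of each $W_m$, Lemma 5 lets us replace the configuration by $Y_m$. For every $v=\mathcal O(\delta)$, this gives
$$G(\theta;Y^\circ+v,\nu)=\sum_m\Big(\varphi_md_m\,\mathcal A[H_mL_m](\theta)+G(\theta;Y_m,W_m)\Big)+\varphi\,{Y^\circ}'\mathcal Av(\theta)+O_\prec(\beta).\tag{14}$$
Only boundedly many terms of the sum are nonzero.

Take an even, smooth, compactly supported probability density that is positive on a long fixed interval. Convolve it twice with the uniform law on $[-\eta/2,\eta/2]$, and call the result $\pi$. For every real $x$,
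$$\eta\sum_\theta\pi(\theta-x)=1,\qquad\eta\sum_\theta(\theta-x)\pi(\theta-x)=0 .$$
Define
$$T_m=\varphi_md_m\,\mathcal A[H_mL_m]+G(\cdot\,;Y_m,W_m)+\frac{A\varphi_md_m^2}{P_m}\,u_m\,\pi(\cdot-\bar\psi_m).$$
This function is supported near $\bar\psi_m$, and it is $\mathcal O(\delta)$ by Lemma 5. We compute its first two lattice moments. Summation by parts gives
$$\eta\sum_\theta\mathcal A[H_mL_m]=AL_m',\qquad\eta\sum_\theta(\theta-\bar\psi_m)\mathcal A[H_mL_m]=-AL_m(\bar\psi_m).$$
Since $s$ is even and $Y_m''=\mathcal O(\Lambda)$, Lemma 5 also gives
$$\eta\sum_\theta G(\theta;Y_m,W_m)=S\int\big(z-Y_m(k_{Y_m}(z))\big)\,dW_m+O_\prec(\delta\Lambda).$$
By the definitions of $\zeta_m$ and $\chi_m$, it follows that
$$\eta\sum_\theta T_m(\theta)\prec\beta,\qquad\sum_\theta(\theta-\bar\psi_m)T_m(\theta)=0.$$

Subtracting an $O_\prec(\beta)$ multiple of $\pi(\cdot-\bar\psi_m)$ makes both moments vanish. Let $T_m^\circ$ be the result. Lemma 7 solves $\varphi_md_m\mathcal Av_m=-T_m^\circ$, and the decay of the $v_m$ gives $\sum_mv_m=\mathcal O(\delta)$. For $Y=Y^\circ+\sum_mv_m$, equation (14) becomes
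$$G(\theta;Y,\nu)=-\sum_m\frac{A\varphi_md_m^2}{P_m}\,u_m\,\pi(\theta-\bar\psi_m)+O_\prec(\beta).$$
The gaps between the $\bar\psi_m$ are bounded, so (12) follows. Equation (13) follows from (14). ∎

### 4.5 From paths to barriers

Given $\rho$, define the target slope by $P^*(\tau(K\omega))=\rho(\omega)/f(\omega)^{\alpha'}$ for $\omega\in[0,1]$, extended by constants. It is $O(\delta)$-Lipschitz in both parts of Proposition 1. Call a path *admissible* if, for a fixed $c'>0$ and all $m$,
$$n^{c'}\beta\le u_m\le\delta,\qquad|P_m-P^*(m)|\le n^{-a/50}.$$

**Lemma 10** *Let $Y$ be the configuration of an admissible path. For every integer $j\ge ne/2$, the vector $y_i=Y((i+j)\eta)/K$, $1\le i\le n$, is an upper barrier. For $j=\lceil n(D+e/2)\rceil$, it satisfies (2).*

*Proof.* Sum (11), and use $\int_0^{\tau(K\omega)}P^*=K\int_0^\omega\rho$. This gives
$$\Big|K^{-1}Y^{-1}(K\omega)-\int_0^\omega\rho\Big|\le e/4,\qquad0\le\omega\le1.\tag{15}$$
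Since $\eta=K/n$, (2) follows. If we define $y_i$ by the same formula for all $i\in\mathbb Z$, (15) also gives $y_n\ge1$ and $y_{-\lceil r\rceil}\ge0$.

Let $x\in F$ satisfy $x\le y+\kappa$ and $x_i\ge y_i-\kappa$. Let $k'$ be the winner map of the infinite chain $y+\kappa$. Then $k'(x_i)=i$, and $k_x\ge k'$ on $[0,1]$. We compare the two forces on $x_i$.

- For $x_i<\omega\le1$, we have $k_x(\omega)\ge k'(\omega)\ge i$, so the finite chain has the smaller upward pull.
- For $0\le\omega<x_i$, we have $k'(\omega)\le k_x(\omega)\le i$, so it has the larger downward pull.
- Points above $1$ only add an upward pull in the infinite chain.
- Points below $0$ have weight zero there.

Consequently
$$-K^2h_i(x)\le G((i+j)\eta;\,Y+K\kappa,\,\nu)+O(K\kappa).$$
Choose $C_0$ so that $K^2\kappa\le\beta$. By (12) and (13), the right side is at most $-\beta$. Hence $h_i(x)\ge\kappa$. ∎

### 4.6 Sliding: proof of Proposition 1(i)

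We need many admissible paths, closely spaced, that connect one path to its translate by $\eta$. We build them by repeated bisection, steering each new path toward the midpoint of two old ones.

Fix a large $p$. Put
$$D_k=(3/4)^k,\qquad\ell_k=c_*(D_k/\lambda^2)^{1/3},\qquad|(x,x')|_k=|x|+\ell_k|x'|,$$
where $c_*$ is a small constant depending on $p$. Let $k_*$ be the first $k$ with $D_k\le\lambda$. Then $2^{k_*}=O(\lambda^{-3})$, and $\ell_k\ge\lambda^{-1/8}$ for $k\le k_*$.

The paths $U^b$ are indexed by $b\in2^{-k_*}\mathbb Z\cap[0,1]$, and start from $(-b\eta,P^*(0))$. Paths $0$ and $1$ use the constant control $\bar u=n^{-a/40}/K$. By periodicity, $U^1_m=U_m^0-(\eta,0)$ for all $m$.

Let $b^-,b^+$ be consecutive multiples of $2^{-k}$, with midpoint $b$. Set
$$E_m=(E_m^{(1)},E_m^{(2)})=\frac1\eta\Big(U_m^b-\frac{U_m^{b^-}+U_m^{b^+}}2\Big),$$
$$u_m^b=\frac{u_m^{b^-}+u_m^{b^+}}2-\eta\Big(\frac{E^{(1)}_m}{\ell_k^2}+\frac{2E^{(2)}_m}{\ell_k}\Big).$$
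All states and controls at position $m$ depend only on the $W_{m'}$ with $m'<m$. We claim that
$$\sup_m\big\|\,\eta^{-1}|U^{b^+}_m-U^{b^-}_m|_k\big\|_p\le D_k,\qquad\mathbf e:=\sup_m\big\|\,|E_m|_k\big\|_p\le D_k/4.\tag{16}$$
The first bound holds for $k=0$. The two bounds at level $k$ imply the first at level $k+1$. So it is enough to deduce the second from the first.

By (11), $E_{m+1}=\mathsf ME_m+\Xi_m+\Xi'_m$. Here $\Xi_m$ is the martingale increment coming from $(\chi_m,\zeta_m)$, and $\Xi_m'$ comes from $Q_m$. In the coordinates $(E^{(1)},\ell_kE^{(2)})$,
$$\mathsf M=\Big(1-\frac1{\ell_k}\Big)I+\frac1{\ell_k}\begin{pmatrix}1&1\\-1&-1\end{pmatrix}.$$
The last matrix has square zero, so $\sum_j\|\mathsf M^j\|$ and $\sum_j\|\mathsf M^j\|^2$ are $O(\ell_k)$.

Lemma 8, the inequality $\lambda^{7/8}\le\ell_k\lambda$ and the Lipschitz bound on $Q_m$ give
$$\big\||\Xi_m|_k\big\|_p\le C_p\ell_k\lambda\sqrt{\mathbf e+D_k},\qquad\big\||\Xi'_m|_k\big\|_p\le o(1)\,(\mathbf e+D_k)/\ell_k .$$
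The initial error is zero. By the inequalities of Burkholder and Minkowski,
$$\mathbf e\le C_p\,c_*^{3/2}\sqrt{D_k(\mathbf e+D_k)}+o(1)(\mathbf e+D_k).$$
Since $\mathbf e$ is finite, a small enough $c_*$ gives (16).

There are only polynomially many pairs $(b,m)$. Given $\iota>0$, choose $p$ large. By Markov's inequality, all quantities in (16) are then at most $n^\iota D_k$, with any prescribed polynomial failure probability. On this event, for small $\iota$,
$$|u_m^b-\bar u|\le2n^\iota\eta\sum_k\frac{D_k}{\ell_k^2}\le Cn^\iota\eta\lambda^{4/3}=\frac{Cn^\iota\Theta}K\le\frac{\bar u}2 ,$$
and consecutive paths of the last level differ by at most $n^\iota\eta\lambda\le\delta$.

Along each path, the partial sums of the martingale increments $\zeta_m$ are very likely $\prec\eta\lambda\sqrt K\le\sqrt\Theta\le n^{-a/40}$. The controls add up to $O(n^{-a/40})$. For $\rho=\rho_{\alpha(r)}$, the target $P^*$ is constant in the narrow case, and constant up to $O(\eta^2)=O(n^{-a/8})$ in the wide case. Finally, $\beta=O(n^{-a/20}/K)$. So all the paths are admissible, and Lemma 10 shows that $\rho$ is held.

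The configurations of consecutive paths differ by $\mathcal O(\delta)$ in the relevant range. The same is true of the configuration of path $1$ and the configuration of path $0$ shifted by one index. By (13), convex combinations of any such pair still satisfy (12) on $[-1,K+1]$. They also satisfy (15), so the proof of Lemma 10 applies to them.

We have thus joined the barrier with shift $j+1$ to the barrier with shift $j$ by a polygonal line of barriers, of polynomial length. Concatenate these lines from $j=\lceil ne/2\rceil+n$, where all coordinates are at least $1$, down to $j=\lceil ne/2\rceil$. Subdividing at mesh $\kappa/2$ gives the required chain. ∎

### 4.7 Pinning: proof of Proposition 1(ii)

The controls must be positive, yet the slope may have to decrease. We achieve this by trying two continuations and keeping the better one.

Cut the positions into blocks of length $L=\lceil\lambda^{-2/3}\rceil$. From the state at the start of a block, run two paths:

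- the *free* path $(\psi,P)$, with control $c_1\eta/L^2$;
- the *pushed* path $(\psi',P')$, with an additional control $\eta/L_1^2$ during the first $L_1=\lceil bL\rceil$ steps.

The constants $b,c_1>0$ are chosen below. Put $\phi=(\psi'-\psi)/\eta$ and $V=L(P'-P)/\eta$.

**Claim.** *For a suitable $b$, the negative part of $V$ at the end of the block has expectation at least $c_0>0$. The constant $c_0$ depends neither on $c_1$ nor on the starting state.*

By Lemma 8, the martingale increments of $V$ have conditional $L^p$ norm $O(L^{-1/2})$. In particular, the largest of them is $o(1)$ in $L^2$. An increment of $\phi$ is $(1+o(1))V/L$ plus a martingale increment. The partial sums of these last increments have a maximum of order $\sqrt L\,\lambda^{7/8}=o(1)$ in $L^2$.

After $L_1$ steps, the additional control has contributed $1/b+o(1)$ to $V$ and $1/2+o(1)$ to $\phi$. The noise has contributed $O(\sqrt b)$ and $O(b^{3/2})+o(1)$, respectively. Fix $b$ so small that, with probability at least $1/2$,
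$$|V-1/b|\le1,\qquad|\phi-1/2|\le1/16 .$$

From then on $V$ is a martingale. During the next $bL/16$ steps, as long as $|V|\le2/b$, the phase $\phi$ stays in $[\frac14,\frac34]$, except on an event of probability $o(1)$. While it does, Lemma 8 bounds the conditional variance of each increment of $V$ below by $c/L$.

Fix a small $v>0$. Stop $V$ when it has moved by $v$, or after $8v^2L/c$ steps, or when $\phi$ leaves $[\frac14,\frac34]$. Optional stopping for the square of the displacement shows that the time limit is reached with probability at most $1/8+o(1)$. Optional stopping for the displacement itself then shows that $V$ exits downward with probability at least $3/8-o(1)$.

At most $J_0=\lceil(1/b+2)/v\rceil$ consecutive downward exits bring $V$ below $-1$. For small $v$, they take fewer than $bL/16$ steps in total. So $V$ reaches $]-\infty,-1]$ with probability at least $\frac12\,4^{-J_0}-o(1)$. Its negative part is a submartingale after step $L_1$, and the claim follows.

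Take $c_1=c_0/4$, where we may assume $c_0\le1$. The hypothesis on $\rho$ makes $P^*$ Lipschitz with constant $O(c\,\Theta/K)=O(c\,\eta/L^2)$, where $c$ is now the constant of Proposition 1(ii). Choose it so that $LP^*/\eta$ varies by at most $c_0/4$ over a block.

Start with $P=P^*$, and let $D=L(P-P^*)/\eta$ at the start of each block.

- If $D>0$, keep the continuation with the smaller final slope. By the claim, the conditional mean increment of $D$ is at most $c_1-c_0+c_0/4=-c_0/2$.
- If $D\le0$, keep the pushed continuation. The conditional mean increment is then at least $c_0/2$.

The choice uses no later block, and the increments of $D$ are bounded in every $L^p$. By Burkholder's inequality and a union bound, it is very likely that every sum of $j$ consecutive centered increments has absolute value at most $n^\iota\sqrt j$. Looking back to the last change of sign of $D$, we obtain
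$$|D|\le Cn^\iota+\max_j\big(n^\iota\sqrt j-c_0j/2\big)\le Cn^{2\iota}.$$
Inside a block, the slopes of both continuations very likely move by $O_\prec(\eta/L)$. Hence $P_m-P^*(m)\prec\eta/L\le n^{-a/3}$ for all $m$.

All the controls are of order $\eta\lambda^{4/3}=\Theta/K$, and
$$\frac{\beta}{\eta\lambda^{4/3}}=\lambda^{1/24}+\frac{\Lambda^{1/4}}\Theta=O(n^{-a/48}).$$
The selected path is therefore admissible, and Lemma 10 shows that $\rho$ is held. This completes the proof of Proposition 1. ∎

## 5 Conclusion.

In the range studied here, the uniqueness found in [1] survives approximately on a finite sample when $Nr^4$ exceeds $n^{5/2}$ by a power of $n$, and log-concavity is not needed. When $Nr^4$ falls short by a power of $n$, it fails even for uniform data. A neighborhood of radius $r$ thus divides the required sample size by about $r^4$. Shrinking the neighborhood removes the dependence on the ordered initial state, but a map that freezes on the way keeps the exponent $2/3$.

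The proof does not describe the critical window. It also does not cover the batch algorithm or step neighborhoods of growing radius. The freezing statements require polynomially small learning rates, and it remains open how large the rates must be for their noise to release the chain.

[1] M. Benaïm, J.C. Fort, G. Pagès, Almost sure convergence of the one-dimensional Kohonen algorithm, *Proc. ESANN*, 1997, pp.193-198.

[2] M. Benaïm, M. Faure, Stochastic approximation, cooperative dynamics and supermodular games, *Ann. Appl. Probab.*, **22**, 2012; arXiv:1001.4871.

[3] M. Cottrell, J.C. Fort, G. Pagès, Theoretical aspects of the SOM algorithm, *Neurocomputing*, **21**, 1998; arXiv:0704.1696.

[4] D.R. Dersch, P. Tavan, Asymptotic level density in topological feature maps, *IEEE Trans. Neural Networks*, **6**, 1995.

[5] N. Dirr, P.W. Dondl, M. Scheutzow, Pinning of interfaces in random media, *Interfaces Free Bound.*, **13**, 2011.

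[6] J.C. Fort, P. Letrémy, M. Cottrell, Advantages and drawbacks of the batch Kohonen algorithm, *Proc. ESANN*, 2002.

[7] H. Fukuyama, P.A. Lee, Dynamics of the charge-density wave. I. Impurity pinning in a single chain, *Phys. Rev. B*, **17**, 1978.

[8] D.C. Kaspar, M. Mungan, Exact results for a toy model exhibiting dynamic criticality, arXiv:1311.5975.

[9] T. Kohonen, Analysis of a simple self-organizing process, *Biol. Cybern.*, **44**, 1982.

[10] A.I. Larkin, Effect of inhomogeneities on the structure of the mixed state of superconductors, *Sov. Phys. JETP*, **31**, 1970.

[11] A.A. Middleton, Asymptotic uniqueness of the sliding state for charge-density waves, *Phys. Rev. Lett.*, **68**, 1992.

[12] H. Ritter, Asymptotic level density for a class of vector quantization processes, *IEEE Trans. Neural Networks*, **2**, 1991.

[13] H. Ritter, K. Schulten, On the stationary state of Kohonen's self-organizing sensory mapping, *Biol. Cybern.*, **54**, 1986.

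[14] A.A. Sadeghi, Asymptotic behaviour of self-organizing maps with non-uniform stimuli distribution, *Ann. Appl. Probab.*, **8**, 1998.

[15] M.A. Wong, Asymptotic properties of univariate sample $k$-means clusters, *J. Classification*, **1**, 1984.

[16] A.W. van der Vaart, J.A. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.
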